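\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption A}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\mk}{\leftrightarrow}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\st}[2]{\stackrel{\text{(#1)}}{#2}}

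\begin{document}

\title{Empirical Coordination over Indecomposable Markov Channels:
Matching Multi-Letter Bounds and When One Letter Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider empirical coordination of an i.i.d.\ source over a finite channel whose state is its previous output, with a strictly causal encoder, no feedback, and a noncausal decoder. Zhao, Le Treust and Oechtering gave inner and outer bounds that do not match. Under their assumption that every i.i.d.\ input induces an aperiodic unichain, we identify the achievable region as the limit of $k$-letter inner bounds with bounded auxiliary alphabets. Our main result is a matching converse. The region lies within $O(\log k/k)$ of the $k$th inner bound if the channel is indecomposable, and within $O(1/k)$ if all its transition probabilities are positive, uniformly over sources and action alphabets. The order $1/k$ is sharp for almost every positive channel with at least two inputs and two outputs. Under the unichain assumption, we also prove that the single-letter bound ($k=1$) is exact for all sources and action alphabets if and only if all inputs share one equilibrium distribution and the channels seen from the recurrent states are Blackwell equivalent. For positive channels, the second condition alone decides whether digital schemes always suffice.
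\end{abstract}

\begin{IEEEkeywords}
empirical coordination, Markov channel, hybrid coding, coalescence, Blackwell equivalence.
\end{IEEEkeywords}

\section{Introduction}

A Markov chain can be run from all its states at once by applying the same random map to every copy at each step \cite{DF99}. When the copies merge, the chain has forgotten where it started, which is the basis of exact sampling \cite{PW96}. Forgetting is equally useful when the chain is steered by a controller that cannot see it: under a uniform ergodicity condition, the best long-run reward can be approximated to any accuracy \cite{CLSZ}.

The corresponding notion in information theory is the indecomposable finite-state channel \cite{BBT58}, whose capacity lies between converging finite-letter bounds \cite[Sec.~4.6]{Gal68}. If the state is the previous output, the feedback capacity has a single-letter form under a connectivity condition \cite{CB05}. The same value is attained without feedback for certain symmetric channels \cite{PAW14} and for nearly memoryless surjective channels \cite{ZCW26}, but the known general formula without feedback is multi-letter.

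In this work we ask which joint frequencies of source symbols, channel symbols and decoder actions a code can produce over such a channel. The encoder sees only past source symbols, and the decoder acts after it has seen all the outputs.

This is a problem of empirical coordination \cite{CPC10}. For the discrete memoryless channel (DMC), it was solved by Cuff and Schieler \cite{CS11}, see also Choudhuri, Kim and Mitra \cite{CKM13}, and with feedback by Le Treust \cite{LT15}. The closest work is that of Zhao, Le Treust and Oechtering \cite{ZLO26}, who introduced the Markov model. Their main theorem consists of an inner bound based on i.i.d.\ inputs and an outer bound over a larger family of distributions. It does not determine the region, or the channels for which either bound is tight.

We give a sequence of inner bounds, each containing that of \cite{ZLO26}, and prove for indecomposable channels that the $k$th one misses the region by at most an explicit vanishing amount. The capacity argument of \cite{Gal68} does not give this directly. Here the decoder's actions in one block depend on all later outputs, and what those outputs reveal depends on a state that the encoder never sees. We remove this dependence by taking as auxiliary variable the future trajectories from \emph{all} states, which costs bounded entropy because they merge. Under the assumption of \cite{ZLO26}, we then find exactly the channels for which our first bound is already the region for all sources and action alphabets. Both bounds of \cite{ZLO26} can be strictly loose even for these channels. Finally, for channels with positive transition probabilities, we determine when digital schemes suffice. Our coding scheme adapts the hybrid block-Markov codes of \cite{CS11,CKM13} and is analyzed with the matching lemma of Li and Anantharam \cite{LA21}. The converse borrows the coupling of \cite{PW96} and the idea of strong uniform times \cite{AD87}.

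Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:coal} presents the coalescence estimates. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the main theorem, and the appendices contain the remaining proofs.

\section{System Model}\label{sec:model}

The alphabets $\cU,\cX,\cY,\cV$ are finite and logarithms are natural. We write $Y_i^j=(Y_i,\dots,Y_j)$ and $Y^j=Y_1^j$. The $\ell_1$ distance from a distribution to a set is denoted by $\dist$, and $A\mk B\mk C$ denotes a Markov chain. The source is i.i.d.\ with law $\cP_U$. The channel draws $Y_t$ from $\cW(\cdot|X_t,Y_{t-1})$, and $M_x(y',y)=\cW(y|x,y')$ is its transition matrix under input $x$.

\begin{definition}
A code of length $n$ consists of deterministic maps $X_t=f_t(U^{t-1})$, $1\le t\le n$, and $V^n=g(Y^n)$. Its empirical distribution is
\[
Q^n(u,x,y',y,v)=\frac1n\sum_{t=1}^n\mathbf 1\{(U_t,X_t,Y_{t-1},Y_t,V_t)=(u,x,y',y,v)\}.
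\]
\end{definition}

\begin{definition}\label{def:ach}
A distribution $\cP=\cP_{U,X,Y',Y,V}$ is achievable if, for every $\varepsilon>0$ and all large $n$, some code of length $n$ satisfies
\[
\PP(\|Q^n-\cP\|_1\ge\varepsilon\mid Y_0=y_0)\le\varepsilon\qquad\text{for all }y_0\in\cY.
\]
The set of achievable distributions is $\cR$.
\end{definition}

Thus we interpret the arbitrary starting state of \cite{ZLO26} as requiring one code for all $y_0$. The set $\cR$ is closed. For any law of $Y_0$ independent of the source, a code as in Definition~\ref{def:ach} satisfies
\begin{equation}\label{eq:mean}
\|\EE Q^n-\cP\|_1\le3\varepsilon .
\end{equation}
The assumption of \cite{ZLO26} is in force throughout.

\begin{assumption}
For every law $\cP_X$, the matrix $\sum_x\cP_X(x)M_x$ has a single recurrent class, and this class is aperiodic.
\end{assumption}

\begin{definition}
The channel is \emph{indecomposable} if, for some $r\ge1$, every product $M_{x_1}\cdots M_{x_r}$ has a strictly positive column \cite[Sec.~4.6]{Gal68}. It is \emph{positive} if all entries of $\cW$ are positive. We denote the smallest nonzero entry of $\cW$ by $\alpha$.
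\end{definition}

Positive channels are indecomposable. Indecomposable channels satisfy Assumption~A, because $(\sum_x\cP_X(x)M_x)^r$ then has a positive column. We often use the ergodic theorem \cite{Nor98}: along a finite Markov chain with a single recurrent class, empirical averages converge almost surely to their equilibrium means, from any starting state.

Let $T=|\cX|^{-1}\sum_xM_x$, with equilibrium $\pi^\circ$ and recurrent class $\cY_\circ$. No input leads out of $\cY_\circ$. For uniform $X$ independent of $Y'$, put
\[
\iota(y')=I(X;Y|Y'=y'),\qquad C_0=\sum_{y'}\pi^\circ(y')\iota(y').
\]

\section{Main Results}\label{sec:main}

For comparison, both bounds of \cite[Theorem~1]{ZLO26} use the constraint
\begin{equation}\label{eq:old}
I(X;Y|Y')-I(U;W|X)\ge0 .
\end{equation}
With $\pi$ the equilibrium induced by $\cP_X$, the inner and outer bounds range respectively over the laws
\begin{align}
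&\cP_U\cP_X\cP_{W|U,X}\,\pi_{Y'}\cW_{Y|X,Y'}\cP_{V|Y,X,W},\label{eq:oldin}\\
&\cP_U\cP_X\cP_{Y'|X}\cW_{Y|X,Y'}\cP_{W|U,X,Y,Y'}\cP_{V|Y,X,W}.\label{eq:oldout}
\end{align}
We replace the input symbol by a strategy $A$ for $k$ channel uses.

\begin{definition}\label{def:scheme}
A \emph{$k$-letter scheme} is a family of finite random variables with $X_t=f_t(A,U^{t-1})$, $1\le t\le k$, and joint law
\begin{equation}\label{eq:law}
\cP_A\,\cP_U^{\otimes k}\,\cP_{W|A,U^k}\;\pi_{Y_0}\Big[\prod_{t=1}^k\cW_{Y_t|X_t,Y_{t-1}}\Big]\cP_{V^k|A,W,Y_0^k},
\end{equation}
where the matrix $K=\EE[M_{X_1}\cdots M_{X_k}]$ has a single recurrent class and $\pi K=\pi$. Its \emph{target} is $\frac1k\sum_t\cP_{U_t,X_t,Y_{t-1},Y_t,V_t}$. It is \emph{admissible} if
\begin{equation}\label{eq:ic}
I(A,W;Y^k|Y_0)-I(U^k;W|A)\ge0 .
\end{equation}
The set of targets of admissible $k$-letter schemes is $\cI_k$, and $\gamma_k=\max_{\cP\in\cR}\dist(\cP,\cI_k)$.
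\end{definition}

Since $W\mk(A,U^k)\mk Y_0^k$ and $Y_0\indep(A,U^k,W)$, condition \eqref{eq:ic} is equivalent to
\begin{equation}\label{eq:ic2}
I(U^k;W|A,Y_0^k)\le I(A;Y^k|Y_0).
\end{equation}
For $k=1$ we may replace $(A,W)$ by $(X,(A,W))$ without changing either term of \eqref{eq:ic}. Hence $\cI_1$ consists of the marginals of the laws
\begin{equation}\label{eq:one}
\cP_U\cP_X\cP_{W|U,X}\,\pi_{Y'}\cW_{Y|X,Y'}\cP_{V|X,W,Y',Y}
\end{equation}
that satisfy \eqref{eq:old}. In particular, it contains the inner bound \eqref{eq:oldin}.

\begin{theorem}[Main Result]\label{thm:main}
Let Assumption~A hold.
\begin{enumerate}
\item For every $k$, $\cI_1\subseteq\cI_k\subseteq\cR$. Moreover $\gamma_k\to0$, so $\cR$ is the closure of $\bigcup_k\cI_k$.
\item If the channel is indecomposable, there is a constant $c$, depending only on the channel, such that for all $k\ge2$,
\[
\gamma_k\le \frac{c\log k}{k},\qquad\text{and}\qquad \gamma_k\le\frac ck\quad\text{if the channel is positive.}
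\]
Consequently, for an indecomposable channel, $\cP$ is achievable if and only if $\dist(\cP,\cI_k)\le c\log k/k$ for all $k\ge2$.
\end{enumerate}
\end{theorem}

The convergence in item 1) is elementary. The substance is item 2), which turns every inner bound into an outer bound, with the explicit error \eqref{eq:explicit}. Each $\cI_k$ is described by finitely many parameters, as shown in Appendix~\ref{app:card}.

\begin{proposition}\label{prop:card}
Let $d=|\cU||\cX||\cY|^2|\cV|$. In any $k$-letter scheme, $A$ and $W$ can be reduced to at most $|\cX|^k+d$ and $|\cU|^k+d$ values, without changing the target or the left side of \eqref{eq:ic}. The set $\cI_1$ is closed.
\end{proposition}

We next ask when $k=1$ is enough. For $T(y',y)>0$, let $z(y',y)$ be the posterior law of a uniform input,
\[
z(y',y)(x)=\frac{\cW(y|x,y')}{|\cX|\,T(y',y)},
\]
and let $\beta_{y'}$ be the law of $z(y',Y)$ when $Y\sim T(y',\cdot)$. Consider the conditions
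\begin{itemize}
\item[(C1)] $\pi^\circ M_x=\pi^\circ$ for every $x\in\cX$;
\item[(C2)] $\beta_{y'}$ is the same for all $y'\in\cY_\circ$.
\end{itemize}
Condition (C2) says that the channels $\cW(\cdot|\cdot,y')$, $y'\in\cY_\circ$, are equivalent in Blackwell's sense \cite{Bla53}.

\begin{theorem}[Single-Letter Results]\label{thm:single}
Let Assumption~A hold.
\begin{enumerate}
\item Every $\cP\in\cR$ satisfies $U\indep(X,Y',Y)$, $\cP_{Y|X,Y'}=\cW$, $\cP_{Y'}=\cP_Y$, and
\begin{equation}\label{eq:outer}
\Gamma(\cP):=I(X;Y|Y')-I(U;V|X,Y',Y)\ge0 .
\end{equation}
\item The equality $\cR=\cI_1$ holds for every source and every action alphabet if and only if (C1) and (C2) hold.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:outer} is the Markov counterpart of the feedback constraint of \cite{LT15}. Item 1) implies the outer bound \eqref{eq:oldout}, by the choice $W=(Y',Y,V)$.

\begin{remark}[Both Earlier Bounds Are Loose]
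Let $\cY$ be a finite group and $Y_t=Y_{t-1}\cdot O_t$, where $O_t\in\cY$ is the output of a positive DMC with input $X_t$. Each $M_x$ is doubly stochastic and $z(y',y)$ depends only on $(y')^{-1}y$. So (C1) and (C2) hold, and $\cR=\cI_1$. Take in particular $Y_t=Y_{t-1}\oplus X_t\oplus N_t$ with i.i.d.\ Bernoulli$(p)$ noise, $0<p<1/2$, and let $U,X,Y'$ be independent fair bits. The target with $V=Y'$ is in $\cI_1$, but \eqref{eq:oldin} excludes it, since \eqref{eq:oldin} forces $V\mk(X,Y)\mk Y'$. The target with $V=U$ violates \eqref{eq:outer}, but \eqref{eq:oldout} admits it with $W=U\oplus Y$, for which $I(U;W|X)=0$.
\end{remark}

\begin{remark}[Source--Channel Separation]
For any channel satisfying Assumption~A, a target of the form $\cP_U\cP_X\pi_{Y'}\cW_{Y|X,Y'}\cP_{V|U,X}$ is achievable if and only if $I(U;V|X)\le I(X;Y|Y')$. Sufficiency is the case $W=V$ of \eqref{eq:oldin}, and necessity is \eqref{eq:outer}.
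\end{remark}

Call a scheme \emph{digital} if $X^k$ is a function of $A$ alone, and let $\cR_{\rm dig}$ be the closure of the set of targets of admissible digital schemes of all lengths. These schemes extend the construction of \cite{ZLO26} to codewords with memory.

\begin{theorem}[Digital Schemes and Sharpness]\label{thm:dig}
Let the channel be positive.
\begin{enumerate}
\item The equality $\cR=\cR_{\rm dig}$ holds for every source and every action alphabet if and only if (C2) holds.
\item Suppose that two of the laws $\beta_y$ have disjoint supports. For the uniform source on $\cU=\cX$ and $\cV=\cY$, there is $c'>0$ such that $\gamma_k\ge c'/k$ for all $k$.
\end{enumerate}
\end{theorem}

If $|\cX|,|\cY|\ge2$ and $y_1\ne y_2$, each equality $z(y_1,v)=z(y_2,\bar v)$ is a nontrivial polynomial condition on $\cW$. Item 2) therefore applies to Lebesgue-almost every positive channel and gives $\gamma_k=\Theta(1/k)$. An example is the binary symmetric channel with crossover probability $p_{Y_{t-1}}$, where $0<p_0<p_1<1/2$.

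These tightness statements concern the sets $\cI_k$ and do not exclude formulas of another form. We obtain no rate under Assumption~A alone, and we do not know whether the logarithm in Theorem~\ref{thm:main} is needed.

\section{Input-driven Coalescence}\label{sec:coal}

Let $\Phi_t(x,y')\sim\cW(\cdot|x,y')$ be independent over all $(t,x,y')$. Without feedback, the channel can be realized as $Y_t=\Phi_t(X_t,Y_{t-1})$, with inputs independent of the maps $\Phi_t$.

\begin{definition}[Fan of Trajectories]
For $y\in\cY$, let $Y_0^{(y)}=y$ and $Y_t^{(y)}=\Phi_t(X_t,Y_{t-1}^{(y)})$. The \emph{fan} over a horizon $n$ is $\Psi=(Y_t^{(y)}:y\in\cY,\ 0\le t\le n)$. The \emph{coalescence time} $\tau$ is the first $t\ge1$ at which all $Y_t^{(y)}$ agree, where a finite input sequence is continued by a fixed symbol.
\end{definition}

For an indecomposable channel, put
\[
\lambda=\alpha^{r|\cY|},\qquad \kappa=(1+r/\lambda)\log\big(1+|\cY|^{|\cY|}\big).
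\]

\begin{lemma}[Coalescence]\label{lem:coal}
Let the channel be indecomposable and the inputs independent of the maps.
\begin{enumerate}
\item $\PP(\tau>t)\le(1-\lambda)^{\lfloor t/r\rfloor}$ and $\EE\tau\le r/\lambda$.
\item If $Y_0^n$ and $\tY_0^n$ are trajectories of the fan with arbitrary random starting states, then $H(\Psi|Y_0^n)\le\kappa$ and $H(Y_0^n|\tY_0^n)\le\kappa$.
\item If $X^h$ is i.i.d.\ uniform and $Y_0$ is independent of $X^h$ and the maps, then $I(X^h;Y^h|Y_0)\ge hC_0-\kappa$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:coal}. The point of item 2) is that $\kappa$ does not grow with the horizon. We also need the following bound for a random string $\Xi$ over $q$ letters:
\begin{equation}\label{eq:string}
H(\Xi)\le\big(1+\EE[\text{length of }\Xi]\big)\log(1+q).
\end{equation}
It holds because appending an end marker gives a prefix-free code over $q+1$ letters.

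\section{Achievability Proof}\label{sec:ach}

To see that $\cI_1\subseteq\cI_k$, repeat a one-letter scheme $k$ times with independent copies of $(A,U,W)$. By aperiodicity, $K^k$ has a single recurrent class. The target is unchanged and both terms of \eqref{eq:ic} are multiplied by $k$.

Now fix an admissible $k$-letter scheme with target $\cP$. Write $\bU=U^k$, $\bY=Y_0^k$, $\bV=V^k$, and denote the two sides of \eqref{eq:ic2} by $I_{\rm s}\le I_{\rm c}$. Conditional laws involving outputs are computed given $Y_0=y_0$, so they are also defined for transient $y_0$.

Define a \emph{reference process} on consecutive segments of $k$ channel uses. The triples $(A_i,\bU_i,W_i)$ are i.i.d.\ as in \eqref{eq:law}. Segment $i$ is transmitted with strategy $A_i$ and yields $\bY_i$, whose first entry is the state at the start of the segment. The actions $\bV_i$ are drawn from $\cP_{\bV|A,W,\bY}$. These tuples form a finite Markov chain whose transitions depend only on the last output. Since $K$ has a unique equilibrium, the unique equilibrium of this chain is \eqref{eq:law}, and the ergodic theorem applies.

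It suffices to construct codes with shared randomness. Indeed, if the sum over $y_0$ of the error probabilities is small on average, it is small for some realization.

If $I_{\rm s}=0$, the decoder can draw $W$ itself from $\cP_{W|A,\bY}$. We may then take $W$ constant, and the reference process with shared $A_i$ is the required code. If $I_{\rm s}>0$, erasing $W$ independently with probability $\eta$ multiplies $I_{\rm s}$ by $1-\eta$, leaves $I_{\rm c}$ unchanged, and moves the target by at most $2\eta$. As $\cR$ is closed, we may assume that there are rates with
\[
I_{\rm s}<R<R'<I_{\rm c}.
\]
Fix $B\ge2$. We spend one channel use so that the decoder knows the state, and then send $B$ blocks of $N=\lfloor(n-1)/(kB)\rfloor$ segments. All unspecified inputs and actions are constant.

\textit{Random codebook:} Let $|\cM|=\lceil e^{NR}\rceil$. Independently for each block $b$, draw words $A_b^N(m)\sim\cP_A^{\otimes N}$, $m\in\cM$, and unit-mean exponential variables $E_b(w^N,m)$, all independent.

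\textit{Encoding function:} Set $m_1=1$. In block $b$, the encoder applies the strategies $A^N=A_b^N(m_b)$ to the source as it arrives, which is strictly causal. At the end of the block, it chooses $(W_b^N,m_{b+1})$ to minimize $E_b(w^N,m)/p(w^N,m)$, where
\[
p(w^N,m)=\frac1{|\cM|}\prod_{i=1}^N\cP_{W|A,\bU}(w_i|A_i,\bU_i).
\]

\textit{Channel transmission:} The index $m_b$ and the state entering block $b$ are determined before that block. Conditionally on them, $(A^N,\bU^N,W_b^N,\bY^N)$ has exactly the law of the reference process, by Lemma~\ref{lem:match} below. The unused words and the variables $E_b$ are independent of $(A^N,\bU^N,\bY^N)$.

\textit{Decoding function:} Let $\Lambda(a,y_0^k)=\cP(y^k|a,y_0)/\cP(y^k|y_0)$. In block $b$, the decoder looks for a unique $\tilde m_b$ with $\prod_i\Lambda(A_{b,i}(\tilde m_b),\bY_i)\ge e^{NR'}$, and takes $\tilde m_b=1$ if this fails. For $b<B$, it chooses $\tilde W_b^N$ to minimize $E_b(w^N,\tilde m_{b+1})/q(w^N)$, where
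\[
q(w^N)=\prod_{i=1}^N\cP_{W|A,\bY}(w_i|A_{b,i}(\tilde m_b),\bY_i).
\]
It then draws the actions of block $b$ from $\cP_{\bV|A,W,\bY}$ using these estimates. Undefined conditional laws are chosen arbitrarily.

\textit{Error analysis:} There are three error events in each block.

(a) The true word fails the threshold test. The probability tends to zero by the ergodic theorem, since $\log\Lambda$ has equilibrium mean $I_{\rm c}>R'$.

(b) Another word passes the test. Given the outputs, its product has mean one. By Markov's inequality and the union bound, the probability is at most $|\cM|e^{-NR'}\to0$.

(c) When given the true indices, the decoder finds $\tilde W_b^N\ne W_b^N$. Condition on $(A^N,\bU^N,\bY^N)$. For each $\omega=(w^N,m)$, apply Lemma~\ref{lem:match} to the laws $p$ and $q\otimes\delta_m$, and sum over $\omega$. The probability is at most
\[
\EE\min\Big\{1,\ e^{-NR}\prod_{i=1}^N\frac{\cP_{W|A,\bU}(W_i|A_i,\bU_i)}{\cP_{W|A,\bY}(W_i|A_i,\bY_i)}\Big\}.
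\]
This tends to zero, since the logarithm of each ratio has equilibrium mean $I_{\rm s}<R$.

Outside these events, the actions in each of the first $B-1$ blocks are those of the reference process. Hence $\|Q^n-\cP\|_1\le3/B$ with probability tending to one, for every $y_0$. Since $B$ is arbitrary, $\cP\in\cR$.\hfill\qedsymbol

\subsection{Matching Lemma}

The following is the finite case of \cite[Lemma~1]{LA21}. Its use in (c) follows the Wyner--Ziv construction of that paper.

\begin{lemma}\label{lem:match}
Let $(E_\omega)$ be independent unit-mean exponential variables indexed by a finite set. For a law $p$ on this set, let $\omega_p$ minimize $E_\omega/p(\omega)$. Then $\omega_p\sim p$, and for any law $q$ and any $\omega$ with $p(\omega)>0$,
\[
\PP(\omega_p=\omega,\ \omega_q\ne\omega)\le p(\omega)\min\{1,p(\omega)/q(\omega)\}.
\]
\end{lemma}
\begin{proof}
If $q(\omega)>0$, integration over $E_\omega$ gives
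\[
\PP(\omega_p=\omega_q=\omega)=\Big[\sum_{\omega'}\max\Big\{\frac{p(\omega')}{p(\omega)},\frac{q(\omega')}{q(\omega)}\Big\}\Big]^{-1}\ge\frac{p(\omega)q(\omega)}{p(\omega)+q(\omega)}.
\]
The equality with $q=p$ shows that $\omega_p\sim p$. Subtracting the inequality from $p(\omega)$ gives the bound, which is trivial if $q(\omega)=0$.
\end{proof}

\section{Converse Proof}\label{sec:conv}

\subsection{Convergence under Assumption A}\label{sec:soft}

Fix an input $x$. By Assumption~A, some power $M_x^h$ has a positive column. Let $\cP\in\cR$ and $\varepsilon>0$. For large $k$, take a code of length $k-h$ satisfying \eqref{eq:mean}, and append $h$ inputs $x$ with constant actions. The resulting matrix $K$ has a positive column, hence a single recurrent class. Started from its equilibrium, this code is an admissible scheme with constant $A$ and $W$. Its target is within $3\varepsilon+2h/k$ of $\cP$. Thus $\dist(\cP,\cI_k)\to0$. These functions of $\cP$ are $1$-Lipschitz and $\cR$ is compact, so $\gamma_k\to0$.

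\subsection{Rate for Indecomposable Channels}

If $C_0=0$, then $\cW(\cdot|x,y')$ does not depend on $x$ for $y'\in\cY_\circ$. So (C1) and (C2) hold, and $\gamma_k=0$ by the sufficiency part of Theorem~\ref{thm:single}, whose proof does not use this section. Assume from now on that $C_0>0$. Put
\[
\bar L=\begin{cases}1/\alpha,&\text{positive channel},\\ r\lceil\lambda^{-1}\log k\rceil,&\text{otherwise},\end{cases}
\qquad \nu=(1+\bar L)\log(1+|\cX|),\qquad h=\Big\lceil\frac{3\kappa+\nu+1}{C_0}\Big\rceil .
\]
We prove that
\begin{equation}\label{eq:explicit}
\gamma_k\le\frac{2(1+\bar L+h)}{k},
\end{equation}
which gives item 2) of Theorem~\ref{thm:main}. The bound is trivial unless $\ell:=k-h>\bar L$, so we assume this.

\textit{Extracting a block:} Let $\cP\in\cR$ and $\varepsilon>0$. Take a code of length $n=B\ell$ satisfying \eqref{eq:mean}, and run it from a fixed $y_0$ with the maps $\Phi_t$. Let $J$ be independent and uniform on $\{0,\dots,B-1\}$, let $s=J\ell$, and set
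\[
A=(J,U^s),\quad \bU=U_{s+1}^{s+\ell},\quad \bY=Y_s^{s+\ell},\quad \bV=V_{s+1}^{s+\ell},\quad F=Y_{s+\ell}^n .
\]
Then
\begin{align*}
B\,I(\bU;\bY,F|A)&\st{a}{\le}I(U^n;Y^n)\\
&\st{b}{\le}\sum_{j=0}^{B-1}I\big(U^{(j+1)\ell};Y_{j\ell+1}^{(j+1)\ell}\,\big|\,Y_{j\ell}\big)\\
&\st{c}{\le}B\,I(A,\bU;\bY),
\end{align*}
where\\
(a) is the chain rule over source blocks;\\
(b) is the chain rule over output blocks: conditioning reduces entropy, and the law of output block $j$ given $(U^n,Y_0^{j\ell})$ depends only on $(U^{(j+1)\ell},Y_{j\ell})$;\\
(c) moves $Y_s$ and $J$ from the conditioning into the mutual information.

Subtracting $I(\bU;\bY|A)$ after division by $B$ gives
\begin{equation}\label{eq:cut}
I(\bU;F|A,\bY)\le I(A;\bY).
\end{equation}
This resembles \eqref{eq:ic2}, but the law \eqref{eq:law} fails in two ways. The variable $F$ depends on the last state of the block, and the first state depends on $A$.

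\textit{Detaching the future:} Let $\Psi$ be the fan from time $s+\ell$ to time $n$, driven by the inputs of the code. Since there is no feedback, $\Psi$ is a function of $(J,U^n,\Phi_{s+\ell+1}^n)$. Hence $\Psi\mk(A,\bU)\mk\bY$, and
\begin{align}
I(\bU;\Psi|A)&=I(\Psi;\bY|A)+I(\bU;\Psi|A,\bY)\nonumber\\
&\le I(\Psi;\bY|A)+I(\bU;F|A,\bY)+H(\Psi|F,J)\nonumber\\
&\le I(A,\Psi;\bY)+\kappa.\label{eq:fan}
\end{align}
The last step uses \eqref{eq:cut} and item 2) of Lemma~\ref{lem:coal}, as $F$ is a trajectory of $\Psi$.

The pair $(\Psi,\bY)$ determines $F$, so $\bV$ is a function of $(J,Y_0^{s-1},\bY,\Psi)$. Given $(A,Y_s)$, the past $Y_0^{s-1}$ is independent of $(\bU,\bY,\Psi)$. Therefore $\bV\mk(A,\Psi,\bY)\mk\bU$. From now on we count time from $s$, so that $\bU=U^\ell$ and $\bY=Y_0^\ell$. Each $X_t$ is a function of $(A,U^{t-1})$, and the extracted block has the law
\begin{equation}\label{eq:virt}
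\cP_A\,\cP_U^{\otimes\ell}\,\cP_{\Psi|A,\bU}\,\cP_{Y_0|A}\Big[\prod_{t=1}^\ell\cW_{Y_t|X_t,Y_{t-1}}\Big]\cP_{\bV|A,\Psi,\bY}.
\end{equation}
Its expected empirical distribution is $\EE Q^n$.

\textit{Building a scheme:} The strategy variable is $(A,A')$, where $A'$ is independent and uniform on $\cX^h$. The first $\ell$ inputs are the same functions of $(A,\bU)$ as in \eqref{eq:virt}, and the last $h$ inputs are $A'$. By indecomposability $K^r$ has a positive column, so $K$ has a single recurrent class, with equilibrium $\pi$. Let $\tY_0^k$ be the outputs from an independent state $\tY_0\sim\pi$.

For a positive channel, let $L$ be the minimum of $\ell$ and an independent geometric variable on $\{1,2,\dots\}$ with mean $1/\alpha$. Otherwise let $L=\bar L$. Draw $\Psi$ from $\cP_{\Psi|A,\bU}$ and put
\[
W=(\Psi,X^L),
\]
where the string $X^L$ also reveals $L$. This $W$ is generated from $(A,\bU)$ and independent randomness, as \eqref{eq:law} requires. Moreover,
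\begin{align}
I(U^k;W|A,A')&\st{a}{\le}I(\bU;\Psi|A)+\nu\nonumber\\
&\st{b}{\le}I(A,\Psi;\tY_0^\ell)+2\kappa+\nu\nonumber\\
&\st{c}{\le}I(A,\Psi;\tY_0^\ell)+I(A';\tY_{\ell+1}^k|\tY_0^\ell)-1\nonumber\\
&\st{d}{\le}I(A,A',W;\tY^k|\tY_0)-1,\label{eq:slack}
\end{align}
where\\
(a) uses $H(X^L)\le\nu$, by \eqref{eq:string};\\
(b) uses \eqref{eq:fan} and a coupling: the maps driving $\bY$ are independent of $(A,\bU,\Psi)$, so they may also drive $\tY_0^\ell$, and then $H(\bY|\tY_0^\ell)\le\kappa$ by Lemma~\ref{lem:coal};\\
(c) uses item 3) of Lemma~\ref{lem:coal} and $hC_0-\kappa\ge2\kappa+\nu+1$;\\
(d) is the chain rule, together with $\tY_0\indep(A,A',W)$.

The scheme is therefore admissible, whatever its action kernel.

\textit{Matching the starting state:} We claim that $L$ can also be defined on the extracted block so that the following hold.
\begin{itemize}
\item[(i)] $\bV\mk(A,\Psi,X^L,Y_L^\ell)\mk\bU$.
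\item[(ii)] The block and the scheme can be coupled so that $(A,\bU,\Psi,L)$ coincide and $\PP(L<\ell,\ Y_L^\ell\ne\tY_L^\ell)\le1/k$.
\end{itemize}
If the channel is not positive, take $L=\bar L$. The coupling in (b) gives (ii), because $\PP(\tau>\bar L)\le(1-\lambda)^{\bar L/r}\le1/k$.

If the channel is positive, let $\mu_t=\pi M_{X_1}\cdots M_{X_t}$, which is the law of $\tY_t$ given $(A,\bU,\Psi)$. In the extracted block, at each time $1\le t<\ell$, stop with probability
\[
\frac{\alpha\,\mu_t(Y_t)}{\cW(Y_t|X_t,Y_{t-1})}\le1,
\]
using fresh randomness. Let $L$ be the first stopping time, or $\ell$ if there is none. For $t<\ell$,
\[
\PP(L=t,\ Y_t=y\mid L\ge t,\ Y_0^{t-1},A,\bU,\Psi)=\alpha\,\mu_t(y).
\]
So $L$ is independent of $(A,\bU,\Psi)$ and has the same law as in the scheme. Given these variables and $L=t<\ell$, the state $Y_t$ has law $\mu_t$ and the later outputs follow the channel. The same is true of $\tY_t^\ell$. Thus (ii) holds with probability $0$ in place of $1/k$.

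In both cases, the conditional probability of $\{L=t\}$ given all the variables in \eqref{eq:virt} depends only on $(X^t,Y_0^t)$. By \eqref{eq:virt}, the law of $Y_0^{L-1}$ given $(A,\bU,\Psi,L,Y_L^\ell)$ then depends only on $(A,X^L,Y_L)$. Averaging $\cP_{\bV|A,\Psi,\bY}$ over this law proves (i).

\textit{Choosing the actions:} The scheme draws its first $\ell$ actions from the kernel $\cP_{\bV|A,\Psi,X^L,Y_L^\ell}$ of the extracted block, evaluated at $(A,W,\tY_L^\ell)$ and extended arbitrarily where undefined. Its last $h$ actions are constant. By (i), the coupling in (ii) extends so that the first $\ell$ actions agree whenever $Y_L^\ell=\tY_L^\ell$.

With probability at least $1-1/k$, the two systems then have the same quintuples at all times $L<t\le\ell$. On this event their empirical distributions share mass at least $(\ell-L)/k$, so they differ by at most $2(L+h)/k$. Taking expectations and using \eqref{eq:mean},
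\[
\dist(\cP,\cI_k)\le3\varepsilon+\frac2k+\frac{2(\bar L+h)}k .
\]
Letting $\varepsilon\to0$ proves \eqref{eq:explicit}.\hfill\qedsymbol

\appendices

\section{Proof of Lemma~\ref{lem:coal}}\label{app:coal}

\textit{Proof of 1).} Condition on the inputs, and let $y^*$ index a positive column of $M_{x_1}\cdots M_{x_r}$. For each $t\le r$ and each state from which the inputs $x_t^r$ can lead to $y^*$, select a possible successor under $x_t$ from which $x_{t+1}^r$ can lead to $y^*$. This makes at most $r|\cY|$ selections. The maps realize all of them with probability at least $\lambda$, and then every trajectory is at $y^*$ at time $r$. Disjoint intervals of length $r$ use independent maps, which gives the tail bound. Summing it gives $\EE\tau\le r/\lambda$.

\textit{Proof of 2).} All trajectories agree from time $\tau$ on. So $\Psi$ is determined by $Y_0^n$ and the string of vectors $(Y_t^{(y)})_{y\in\cY}$, $0\le t<\min\{\tau,n+1\}$. Likewise, $Y_0^n$ is determined by $\tY_0^n$ and its own entries at those times. Both strings have mean length at most $r/\lambda$ and use at most $|\cY|^{|\cY|}$ letters. Apply \eqref{eq:string}.

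\textit{Proof of 3).} The output is a Markov chain with matrix $T$, and $X_t\indep Y_{t-1}$. Hence $I(X^h;Y^h|Y_0)=\sum_{t=0}^{h-1}\EE\,\iota(Y_t)$. Compare with the trajectory from an independent state of law $\pi^\circ$, which has law $\pi^\circ$ at all times. Since $0\le\iota\le\log|\cY|$, we get $\EE\,\iota(Y_t)\ge C_0-\PP(\tau>t)\log|\cY|$. The total loss is at most $\EE\tau\log|\cY|\le\kappa$.\hfill\qedsymbol

\section{Proof of Proposition~\ref{prop:card}}\label{app:card}

The left side of \eqref{eq:ic} equals $H(Y^k|Y_0)-kH(U)+\EE\,\varphi(A,W)$, where
\[
\varphi(a,w)=H(U^k|A=a,W=w)-H(Y^k|Y_0,A=a,W=w).
\]
The law of $X^k$ determines $K$, $\pi$ and $H(Y^k|Y_0)$.

Fix $a$. Keep the laws $\cP_{U^k|a,w}$ and the action kernels, and change only the weights of the values $w$. We preserve the averages of $\cP_{U^k|a,w}$, of the conditional target and of $\varphi$. These are $(|\cU|^k-1)+(d-1)+1$ real numbers, so by Carath\'eodory's theorem $|\cU|^k+d$ values suffice. They can be relabeled separately for each $a$.

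Next change the weights of the values $a$, preserving the law of $X^k$, the target and $\EE\varphi$. In the same way, $|\cX|^k+d$ values suffice.

For $k=1$, the parameters now range over a compact set. The equilibrium is unique for every $\cP_X$, hence continuous in $\cP_X$. The target and the constraint are therefore continuous, and $\cI_1$ is compact.\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:single}}

For a $k$-letter scheme, let $S$ be independent and uniform on $\{1,\dots,k\}$, so that $(U,X,Y',Y,V)=(U_S,X_S,Y_{S-1},Y_S,V_S)$ has the target law $\cP$. Define two random posterior laws,
\[
\rho=\PP(U=\cdot\mid S,A,W,U^{S-1},Y_0^k),\qquad \sigma=\PP(U=\cdot\mid X,Y',Y,V).
\]

\begin{lemma}\label{lem:post}
Every admissible scheme satisfies $\frac12\EE\|\rho-\sigma\|_1^2\le\Gamma(\cP)$.
\end{lemma}
\begin{proof}
By the chain rule, $U^k\indep(A,Y_0)$ and \eqref{eq:ic2},
\begin{align}
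k\big(H(U)-\EE H(\rho)\big)&=I(U^k;Y^k|A,Y_0)+I(U^k;W|A,Y_0^k)\nonumber\\
&\le I(A,U^k;Y^k|Y_0)\nonumber\\
&=\sum_{t=1}^k\big[H(Y_t|Y_0^{t-1})-H(Y_t|X_t,Y_{t-1})\big]\le kI(X;Y|Y').\label{eq:chan}
\end{align}
The conditioning in $\rho$ determines $(X,Y',Y)$, and by \eqref{eq:law} adding $V$ to it does not change $\rho$. Thus $\sigma=\EE[\rho|X,Y',Y,V]$ and
\[
\EE D(\rho\|\sigma)=H(U|X,Y',Y,V)-\EE H(\rho).
\]
Strict causality gives $U\indep(X,Y',Y)$, so $H(U|X,Y',Y,V)=H(U)-I(U;V|X,Y',Y)$. Hence $\EE D(\rho\|\sigma)\le\Gamma(\cP)$, and Pinsker's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:eq}
Assume (C2). Run a code of length $n$ from an independent state $Y_0\in\cY_\circ$, and put $Z_t=z(Y_{t-1},Y_t)$ and $W_t=Z_{t+1}^n$. Then $(U^t,W_t,Y_{t-1},Y_t,V_t)$ has the law
\begin{equation}\label{eq:fact}
\cP_U^{\otimes t}\,\cP_{W_t|U^t}\,\cP_{Y_{t-1}|U^{t-1}}\,\cW_{Y_t|X_t,Y_{t-1}}\,\cP_{V_t|U^{t-1},W_t,Y_{t-1},Y_t},
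\end{equation}
and $\sum_tI(U_t;W_t|U^{t-1})\le I(U^n;Y^n|Y_0)$.
\end{lemma}
\begin{proof}
Let $\beta$ be the common law in (C2). For $\zeta$ in its support and $y'\in\cY_\circ$, put
\[
\mathcal N(\zeta|x)=|\cX|\,\zeta(x)\beta(\zeta),\qquad
\mathcal G(y|\zeta,y')=\frac{T(y',y)\mathbf 1\{z(y',y)=\zeta\}}{\beta(\zeta)} .
\]
Then $\cW(y|x,y')\mathbf 1\{z(y',y)=\zeta\}=\mathcal N(\zeta|x)\mathcal G(y|\zeta,y')$. By (C2), $\mathcal G$ is a probability kernel, and hence so is $\mathcal N$. The outputs stay in $\cY_\circ$, so the law of $(U^t,Y_0^n,Z_{t+1}^n)$ is
\[
\cP_U^{\otimes t}(u^t)\,\cP(y_0^{t-1}|u^{t-1})\,\cW(y_t|x_t,y_{t-1})\Big[\sum_{u_{t+1}^n}\prod_{i>t}\cP_U(u_i)\mathcal N(\zeta_i|x_i)\Big]\prod_{i>t}\mathcal G(y_i|\zeta_i,y_{i-1}).
\]
The bracket is $\cP_{W_t|U^t}$. Summing over the other outputs gives the first four factors of \eqref{eq:fact}. No factor contains both $u_t$ and an output, so $U_t\mk(U^{t-1},W_t)\mk Y_0^n$. As $V_t$ is a function of $Y^n$, the last factor follows. Finally, $W_t$ is a function of $Y_0^n$, so $\sum_tI(U_t;W_t|U^{t-1})\le I(U^n;Y_0^n)=I(U^n;Y^n|Y_0)$.
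\end{proof}

\textit{Proof of 1).} The target of every scheme has $U\indep(X,Y',Y)$ and $\cP_{Y|X,Y'}=\cW$. It has $\cP_{Y'}=\cP_Y$ because $Y_0$ and $Y_k$ have the same law. If the scheme is admissible, Lemma~\ref{lem:post} gives $\Gamma\ge0$. All four conditions are closed, so they extend to $\cR$ by item 1) of Theorem~\ref{thm:main}.

\textit{Proof of 2), sufficiency.} Let $\cP\in\cR$, and run a code satisfying \eqref{eq:mean} from $Y_0\sim\pi^\circ$. By (C1),
\[
\cP_{Y_{t-1}|U^{t-1}}=\pi^\circ M_{X_1}\cdots M_{X_{t-1}}=\pi^\circ .
\]
Take $S$ uniform on $\{1,\dots,n\}$, $A=(S,U^{S-1})$ and $W=W_S$. By \eqref{eq:fact} and (C1), the variables at time $S$ form a one-letter scheme with equilibrium $\pi^\circ$ and target $\EE Q^n$. Lemma~\ref{lem:eq} and the computation in the last line of \eqref{eq:chan} give
\[
I(U;W|A)\le\tfrac1nI(U^n;Y^n|Y_0)\le I(X;Y|Y')=I(A,W;Y|Y').
\]
Hence $\EE Q^n\in\cI_1$. Since $\cI_1$ is closed, $\cP\in\cI_1$.

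\textit{Proof of 2), necessity.} Take the uniform source on $\cU=\cX$ and $\cV=\cY$, and suppose that $\cR=\cI_1$. Send $x$ for the first half of the time and $\bar x\ne x$ for the second half, with constant actions. This achieves a target in which $\cP_{Y'|X=x}$ and $\cP_{Y'|X=\bar x}$ are the equilibria of $M_x$ and $M_{\bar x}$. Since $X\indep Y'$ in $\cI_1$, all these equilibria coincide. Their common value is invariant under $T$, which proves (C1).

Next use the uncoded rule $X_{t+1}=U_t$, $V_t=Y_{t+1}$ for $t<n$. By the ergodic theorem, it achieves
\begin{equation}\label{eq:star}
\cP^*(u,x,y',y,v)=|\cX|^{-2}\,\pi^\circ(y')\,\cW(y|x,y')\,\cW(v|u,y).
\end{equation}
Both terms of $\Gamma(\cP^*)$ equal $C_0$, in the spirit of the source--channel matching of \cite{GRV03}. For any channel satisfying Assumption~A, we thus have under $\cP^*$
\begin{equation}\label{eq:starprop}
\Gamma(\cP^*)=0,\qquad \sigma=z(Y,V),\qquad z(Y,V)\sim\beta_Y\ \text{given }(X,Y',Y).
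\end{equation}
Realize $\cP^*$ in the form \eqref{eq:one}, with $A=X$. Lemma~\ref{lem:post} gives $\rho=z(Y,V)$ almost surely. In \eqref{eq:one}, $\rho$ is a function of $(X,W)$. By (C1), $Y$ has law $\pi^\circ$ and is independent of $(X,W)$. Therefore $\beta_y$ is the law of $\rho$ for every $y\in\cY_\circ$, which is (C2).\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:dig}}

For a positive channel, $\cY_\circ=\cY$ and the target $\cP^*$ in \eqref{eq:star} has full support.

\textit{Proof of 1), sufficiency.} By Section~\ref{sec:soft}, it is enough to consider a code of length $k$ started from the equilibrium of its matrix $K$, and to find an admissible digital scheme with the same target. As in the memoryless case \cite{CS11,CKM13}, an independent codeword takes the place of the source's past.

Let $A=\bar U^k$ be an independent copy of the source, and feed it to the encoder of the code. The law of $X^k$, and hence $\pi$, is unchanged. Using the kernels in \eqref{eq:fact}, draw independently over $t$
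\[
\hat W_t\sim\cP_{W_t|U^t}(\cdot|\bar U^{t-1},U_t),\qquad
\hat V_t\sim\cP_{V_t|U^{t-1},W_t,Y_{t-1},Y_t}(\cdot|\bar U^{t-1},\hat W_t,Y_{t-1},Y_t).
\]
This is a digital scheme with auxiliary variable $\hat W^k$ and actions $\hat V^k$. The tuple $(\bar U^{t-1},U_t,\hat W_t,Y_{t-1},Y_t,\hat V_t)$ has the law \eqref{eq:fact}, so the target is unchanged. The pairs $(U_t,\hat W_t)$ are independent given $A$. By Lemma~\ref{lem:eq},
\[
I(U^k;\hat W^k|A)=\sum_tI(U_t;\hat W_t|\bar U^{t-1})\le I(A;Y^k|Y_0),
\]
so the scheme is admissible.

\textit{Proof of 1), necessity.} Suppose that admissible digital schemes have targets tending to $\cP^*$. By Lemma~\ref{lem:post}, \eqref{eq:starprop} and continuity, $\EE\|\rho-z(Y,V)\|_1\to0$ along this sequence. Let $\hat\rho$ be a point nearest to $\rho$ in the finite range of $z$, with ties broken by a fixed rule. Then $\PP(\hat\rho\ne z(Y,V))\to0$.

In a digital scheme $Y_0^k\mk A\mk(U^k,W)$, so $\hat\rho$ is a function of $(S,A,W,U^{S-1})$. Hence $Y$ has law $\cW(\cdot|X,Y')$ given $(\hat\rho,X,Y')$. In the limit, for every $\zeta$,
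\[
\cP^*(z(Y,V)=\zeta,\,x,y',y)=\cP^*(z(Y,V)=\zeta,\,x,y')\,\cW(y|x,y').
\]
By \eqref{eq:starprop}, the left side equals $\cP^*(x,y')\cW(y|x,y')\beta_y(\zeta)$. Dividing by $\cP^*(x,y')\cW(y|x,y')>0$ shows that $\beta_y(\zeta)$ does not depend on $y$.

\textit{Proof of 2).} Let the supports of $\beta_{y_1}$ and $\beta_{y_2}$ be at $\ell_1$ distance $\delta>0$. Since $\cP^*$ has full support, there are $\eta,C>0$ such that $\|\cP-\cP^*\|_1\le\eta$ implies
\[
\Gamma(\cP)\le C\|\cP-\cP^*\|_1\qquad\text{and}\qquad\|\sigma-z(Y,V)\|_1\le\delta/4 .
\]
Consider an admissible $k$-letter scheme with such a target. Strict causality gives $Y_0^k\mk(A,U^{k-1})\mk(U_k,W)$. On the event $\{S=k\}$, the posterior $\rho$ is therefore a function of $(A,W,U^{k-1})$.

For each value of these variables, there is $i\in\{1,2\}$ such that $\rho$ is at distance at least $\delta/2$ from the support of $\beta_{y_i}$. Conditionally on that value, $Y_k=y_i$ has probability at least $\alpha$. In that case $z(Y,V)$ lies in the support of $\beta_{y_i}$, so $\|\rho-\sigma\|_1\ge\delta/4$. Lemma~\ref{lem:post} gives
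\[
C\|\cP-\cP^*\|_1\ge\Gamma(\cP)\ge\frac{\alpha\delta^2}{32k}.
\]
Since $\cP^*\in\cR$, we conclude that $\gamma_k\ge\dist(\cP^*,\cI_k)\ge c'/k$ with $c'=\min\{\eta,\alpha\delta^2/(32C)\}$.\hfill\qedsymbol

\end{document}
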